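# Convex Calibrated Surrogates from Convex Relaxations: Regret Bounds in Terms of the Integrality Gap, with Applications to Subset Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares surrogates are calibrated for every low-rank loss and can be trained without solving the prediction problem, but they convert a surrogate regret $\epsilon$ into a target regret of order $\sqrt\epsilon$. We show that a convex relaxation of the prediction problem gives a nearly linear conversion wherever it is tight, with no loss of calibration elsewhere. Take a loss of range at most one on a compact relaxation, a $\nu$-self-concordant barrier for the relaxation, and an integer $K\ge1$. We construct a convex surrogate that is calibrated for all distributions and has target regret
$$O\Big(\nu K\epsilon+\sqrt{\nu K(\gamma+2^{-K})\,\epsilon}\Big).$$
Here $\gamma$ is the integrality gap at the true conditional distribution, which the construction does not need to know. Among normalized surrogates that see the predictions only through the relaxation, the bound is optimal up to an absolute constant, in the worst case over relaxations. We also show that the noise conditions of Ramaswamy, Agarwal and Tewari for mean average precision and pairwise disagreement both force $\gamma=0$ for linear programs of polynomial size. The resulting surrogates can be evaluated in polynomial time. Exact prediction remains NP-hard, but for pairwise disagreement with acyclic expected preferences we obtain a nearly linear bound with polynomial-time prediction as well.

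## 1 Introduction

A central question about a surrogate loss is how its regret controls the regret under the target loss. Ramaswamy, Agarwal and Tewari [1] showed that every loss matrix of rank $d$ has a calibrated least-squares surrogate in dimension $d$. Training with it never requires computing an optimal prediction. This matters in subset ranking, where that computation is NP-hard for both pairwise disagreement (PD) [1] and mean average precision (MAP) [2]. The price is a square-root regret bound, which is shared by the later extensions of the method [3–5] and is unavoidable for locally smooth, strongly convex surrogates [6].

Linear regret bounds are also available for every finite loss [6–9]. However, the general constructions optimize or sum over all predictions inside the surrogate. In practice one replaces an intractable optimization by a convex relaxation [10, 11], and such relaxations are often tight on the instances that occur [12]. It is natural to ask what a relaxation is worth in terms of regret. Can one train with it, remain calibrated where it is loose, and gain where it is tight?

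In this paper we answer this question. We average the barrier problems along the central path of the relaxation, and obtain a convex calibrated surrogate whose regret bound moves from square-root to linear as the integrality gap goes to zero. Only the gap at the true conditional distribution enters. The relaxation may be loose in the worst case, and it may be loose at the learned model's output. We prove a matching lower bound for surrogates built from the relaxation alone, convex or not. We also show that the gain survives estimation from a finite sample.

We then revisit the two noise conditions introduced in [1] to make prediction tractable, $\mathcal P_{\rm reinforce}$ for MAP and $\mathcal P_{\rm DAG}$ for PD. Each implies tightness of a small linear program. For each loss we thus obtain an efficiently computable surrogate that is calibrated everywhere and has a nearly linear regret bound under the noise condition. We are not aware of earlier surrogates with these properties.

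**Paper outline.** Section 2 gives background. Section 3 contains the main result, Section 4 the lower bound, and Section 5 a finite-sample guarantee. Sections 6 and 7 treat MAP and PD. The remaining proofs are in the appendix.

## 2 Preliminaries and Background

**Setup.** Let $\mathcal Y$ and $\mathcal T$ be finite sets of labels and predictions, and let
$$\ell(y,t)=\langle\alpha_y,\beta_t\rangle+c_y,\qquad \alpha_y,\beta_t\in\mathbb R^d .$$
For a distribution $p$ on $\mathcal Y$, put $a^p=\mathbf E_p\alpha_Y$. For a surrogate $\psi:\mathcal Y\times U\to[0,\infty]$, define
$$\mathrm{reg}^\ell_p(t)=\mathbf E_p\ell(Y,t)-\min_{t'}\mathbf E_p\ell(Y,t'),\qquad \mathrm{reg}^\psi_p(u)=\mathbf E_p\psi(Y,u)-\inf_{u'}\mathbf E_p\psi(Y,u').$$
Given $\mathrm{pred}:U\to\mathcal T$, the pair $(\psi,\mathrm{pred})$ is *$\ell$-calibrated* if, for every $p$, the surrogate regret is bounded away from zero on the set where $\mathrm{pred}(u)$ is suboptimal.

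Multiplying $\psi$ by a constant changes its regret bound, so we fix a scale. We call $\psi$ *normalized* if some $u_0$ satisfies $\psi(y,u_0)\le1$ for all $y$. We write $s_+=\max(s,0)$.

**Relaxations.** A *relaxation* is a compact convex set $Q$ containing every $\beta_t$. Put
$$\|a\|_Q=\max_{q,q'\in Q}\langle a,q-q'\rangle,\qquad e_a(q)=\langle a,q\rangle-\min_{q'\in Q}\langle a,q'\rangle .$$
We assume that $\|\alpha_y\|_Q\le1$ for all $y$, which can be arranged by rescaling $\ell$.

**Definition 1** (Gap and calibration function). *The integrality gap at $p$ is $\mathrm{gap}(p)=\min_te_{a^p}(\beta_t)$. The calibration function of $(\psi,\mathrm{pred})$ at gap $\gamma$ is*
$$\delta(\epsilon,\gamma)=\inf\big\{\mathrm{reg}^\psi_p(u):\ \mathrm{gap}(p)\le\gamma,\ \ \mathrm{reg}^\ell_p(\mathrm{pred}(u))\ge\epsilon\big\}.$$

Note that $e_{a^p}(\beta_t)=\mathrm{gap}(p)+\mathrm{reg}^\ell_p(t)\le1$.

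**Barriers.** Let $F$ be a $\nu$-self-concordant barrier for $Q$, with $\nu\ge1$ and $\min F=0$. Interiors and derivatives of $F$ are taken in the affine hull of $Q$. Write $\|h\|_v^2=\langle h,\nabla^2F(v)h\rangle$. We use the following facts [13, Sections 4.1–4.2], in which $v,v'$ are interior points and $s=\|v'-v\|_v$.

- **(B1)** If $\|h\|_v\le1$, then $v+h\in Q$. If $s<1$, then $\nabla^2F(v')\preceq(1-s)^{-2}\nabla^2F(v)$.
- **(B2)** $\langle\nabla F(v')-\nabla F(v),v'-v\rangle\ge s^2/(1+s)$.
- **(B3)** $F(v')-F(v)-\langle\nabla F(v),v'-v\rangle\ge s-\ln(1+s)\ge s^2/(2+2s)$.
- **(B4)** $\langle\nabla F(v),q-v\rangle\le\nu$ for all $q\in Q$.

For a polytope, the logarithmic barrier has $\nu$ at most the number of inequalities. Every convex body in $\mathbb R^d$ has a barrier with $\nu\le d$ [14].

## 3 Calibrated Surrogates from Convex Relaxations

Fix weights $w_1,w_2,\ldots\ge0$ with sum one and $w_1>0$. Put $\tau_k=2^{1-k}$ and $\mu_k=\tau_k/(4\nu)$, and define
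$$\varphi_k(z)=\min_v\{\langle z,v\rangle+\mu_kF(v)\},\qquad \Phi=\sum_kw_k\varphi_k .$$
The minimizer $v_k(z)$ is a point on the central path for the objective $z$. The function $\Phi$ is concave and differentiable, with $\nabla\Phi(z)=\sum_kw_kv_k(z)\in Q$.

Let $\mathcal Z$ be a compact convex set containing all $\alpha_y$, such as a box. For $u\in\mathbb R^d$, define
$$\psi_Q(y,u)=\max_{z\in\mathcal Z}\{\Phi(z)-\langle z,u\rangle\}+\langle\alpha_y,u\rangle-\Phi(\alpha_y).\tag{1}$$
Let $z(u)$ be any maximizer in (1), and let
$$\mathrm{pred}(u)\in\operatorname{argmin}_t\langle z(u),\beta_t\rangle .$$
This is the mapping of [1], applied to $z(u)$. We say that $\psi_Q$ *has $K$ levels* if $w_1=\dots=w_K=1/K$.

**Theorem 2.** *The surrogate $\psi_Q$ is finite, convex and normalized, and $(\psi_Q,\mathrm{pred})$ is $\ell$-calibrated. Moreover:*

**(a)** *For every $k$ and every $0<\epsilon\le\tau_k$,*
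$$\delta(\epsilon,\tau_k)\ge\frac{w_k}{1200\,\nu}\cdot\frac{\epsilon^2}{\tau_k}.$$

**(b)** *Suppose $\psi_Q$ has $K$ levels. For all $p$ and $u$, with $A=2400\,\nu K\,\mathrm{reg}^{\psi_Q}_p(u)$,*
$$\mathrm{reg}^\ell_p(\mathrm{pred}(u))\le A+\sqrt{A\,\big(\mathrm{gap}(p)+2^{-K}\big)}.\tag{2}$$

**(c)** *In the setting of (b), suppose $t$ satisfies $e_{z(u)}(\beta_t)\le\rho\min_{t'}e_{z(u)}(\beta_{t'})$ for some $\rho\ge1$. Then*
$$\mathrm{reg}^\ell_p(t)\le3\rho\,\mathrm{gap}(p)+2\rho\big(A+\sqrt{2^{-K}A}\big).$$

*Proof.* The function (1) is a maximum of affine functions of $u$ over a compact set, so it is finite and convex. Taking $z=\alpha_y$ shows that it is nonnegative. If $u_0$ minimizes $F$, then
$$\min_{q\in Q}\langle z,q\rangle\le\Phi(z)\le\langle z,u_0\rangle\qquad\text{for all }z.$$
Hence $\psi_Q(y,u_0)\le\|\alpha_y\|_Q\le1$.

Fix $p$ and $u$, and write $a=a^p$, $z=z(u)$ and $\gamma=\mathrm{gap}(p)$. The quantity $\max_{z'\in\mathcal Z}\{\Phi(z')+\langle a-z',u\rangle\}$ is at least $\Phi(a)$, with equality at $u=\nabla\Phi(a)$. Optimality of $z$ gives $\langle\nabla\Phi(z)-u,a-z\rangle\le0$. Therefore
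$$\mathrm{reg}^{\psi_Q}_p(u)=\Phi(z)+\langle a-z,u\rangle-\Phi(a)\ \ge\ D(a,z):=\Phi(z)+\langle a-z,\nabla\Phi(z)\rangle-\Phi(a).$$
Since $\mu_k\nabla F(v_k(a))=-a$, the contribution of $\varphi_k$ to $D(a,z)$ is $w_k\mu_k$ times the left side of (B3), with $v=v_k(a)$ and $v'=v_k(z)$. Writing $s_k=\|v_k(z)-v_k(a)\|_{v_k(a)}$, we get
$$D(a,z)\ge\sum_kw_k\mu_k\frac{s_k^2}{2+2s_k}\ge\sum_k\frac{w_k\tau_k}{12\nu}\min(s_k,\tfrac12)^2.\tag{3}$$

Now fix $k$ and drop it from the notation, so that $v=v_k(a)$ and $v'=v_k(z)$. We first show that nearly optimal points of $Q$ are close to $v$ in the local norm. For $q\in Q$, let $L=\|q-v\|_v$ and $\bar v=(v+q)/2$. Since $\bar v-v=q-\bar v$, (B2) and (B4) give
$$\frac L2-1\le\frac{(L/2)^2}{1+L/2}\le\langle\nabla F(\bar v)-\nabla F(v),\bar v-v\rangle\le\nu+\frac{\langle a,q-v\rangle}{2\mu}.$$
As $\langle a,q-v\rangle\le e_a(q)$ and $(2\nu+2)\mu\le\tau$, it follows that
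$$\mu\|q-v\|_v\le\tau+e_a(q).$$

Suppose $s\le\frac12$. Integrating (B1) along the segment from $v$ to $v'$ gives, for every $h$,
$$|\langle\nabla F(v')-\nabla F(v),h\rangle|\le\frac{s}{1-s}\|h\|_v\le2s\|h\|_v .$$
Hence $\xi(q):=\langle z-a,q-v\rangle$ satisfies
$$|\xi(q)|\le2s\big(\tau+e_a(q)\big)\qquad\text{for all }q\in Q.\tag{4}$$

**(a)** Let $t=\mathrm{pred}(u)$ have regret $R\ge\epsilon$, let $t^*$ be optimal for $p$, and assume $\gamma\le\tau$. If $s\le\frac12$, then optimality of $t$ for $z$ and (4) give
$$R\le\langle a-z,\beta_t-\beta_{t^*}\rangle=\xi(\beta_{t^*})-\xi(\beta_t)\le2s(2\tau+2\gamma+R)\le2s(4\tau+R).$$
So in all cases $\min(s,\frac12)\ge\epsilon/(10\tau)$, and (3) proves the claim. Since every gap is at most $\tau_1=1$ and $\mathcal T$ is finite, the case $k=1$ gives calibration.

**(b)** Let $R>0$ be the target regret. Take the largest $k\le K$ with $\tau_k\ge\max(R,\gamma)$. Then $\tau_k\le2\max(R,\gamma,2^{-K})$. Part (a) with $\epsilon=R$ gives $R^2\le A\max(R,\gamma,2^{-K})$, which implies (2).

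**(c)** We may assume $A\le1$. Take the largest $k\le K$ with $\tau_k\ge A$, so that $\tau\le2\max(A,2^{-K})$. By (3), $\min(s,\frac12)^2\le A/(200\tau)$. Thus
$$s\le\tfrac14,\qquad s\tau\le\tfrac1{10}\big(A+\sqrt{2^{-K}A}\big).$$
We have $e_z=e_a+\xi-\min_Q(e_a+\xi)$, and by (4) this minimum lies in $[-2s\tau,2s\tau]$. Consequently $|e_z-e_a|\le e_a/2+4s\tau$ on $Q$. It follows that
$$e_a(\beta_t)\le2e_z(\beta_t)+8s\tau\le2\rho\,e_z(\beta_{t^*})+8s\tau\le3\rho\gamma+16\rho s\tau .\qquad\square$$

The right side of (2) is jointly concave in $A$ and the gap. By Jensen's inequality, (2) therefore also holds for excess risks under any distribution on instance–label pairs, with the gap replaced by its average over instances. When this average is zero, the bound is linear until $A$ falls below $2^{-K}$. This is what we mean by *nearly linear*.

**Computation and dimension.** Suppose $Q$ is a rational polytope given by inequalities, $F$ is its logarithmic barrier, and $\mathcal Z$ is a linear image of a box. Standard interior-point and ellipsoid methods then evaluate the $K$-level surrogate in time polynomial in the input size, $K$ and the number of accurate digits. No optimization over $\mathcal T$ is involved. Our bounds are stated for exact evaluation. Also, $\psi_Q$ depends only on the projection of $u$ onto the span of $\mathcal Z$, so auxiliary variables in the relaxation need not increase the surrogate dimension.

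**Relation to earlier work.** Formula (1) is a Fenchel–Young loss [15], and what is new is the potential $\Phi$ and its analysis. Cao et al. [8] obtain linear bounds by adding the exact Bayes risk to a smooth potential. When exact prediction is tractable their construction is preferable, since it has no factor $K$. Blondel [5] allows relaxations of the polytope of label vectors, and obtains square-root bounds regardless of tightness.

If $\alpha_y\ge0$, $c_y=0$ and $Q$ is the unit cube, the gap is the Bayes risk. Then (2) has the shape of the first-order bound of Foster and Krishnamurthy for the logarithmic loss [16]. The use of barriers as regularizers, analyzed through local norms, comes from online learning [17]. Barriers have also been used to differentiate through linear programs [18].

## 4 A Matching Lower Bound

The surrogate $\psi_Q$ depends only on $Q$ and the $\alpha_y$. Like the least-squares surrogate, it serves every set of predictions inside $Q$ at once. We now show that Theorem 2 cannot be improved for surrogates of this kind.

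Let $d\ge3$, $\mathcal Y=\{0,1\}^d$ and $\alpha_y=y$. Let $Q$ be the probability simplex, whose logarithmic barrier has $\nu=d$. Each two-point set $B\subset Q$ defines a loss $\ell_B(y,\beta)=\langle y,\beta\rangle$, $\beta\in B$.

**Theorem 3.** *Let $\psi$ be any normalized surrogate on any set $U$, not necessarily convex. For each $B$, let $\mathrm{pred}_B:U\to B$ be arbitrary. Let $\delta^*$ be the infimum over $B$ of the resulting calibration functions. Then for every $K$ and all $0<\epsilon_k\le\tau_k/16$,*
$$\sum_{k=1}^K\frac{\tau_k\,\delta^*(\epsilon_k,\tau_k)}{\epsilon_k^2}\le\frac{1024}{d-1}.$$

The two theorems determine the achievable guarantees on the simplex up to an absolute constant. Bounds $\delta^*(\epsilon,\tau_k)\ge b_k\epsilon^2/\tau_k$, for all $k$ and $\epsilon\le\tau_k$, can hold simultaneously
$$\text{if }\ \sum_kb_k\le\frac1{1200\,d},\qquad\text{and only if }\ \sum_kb_k\le\frac{1024}{d-1}.$$

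In particular, the square root in (2) is necessary at every positive gap. The factors $\nu$ and $K$ are also necessary together. Indeed, suppose (2) holds for all $B$ with $A=C\,\mathrm{reg}^\psi_p(u)$. Then $\delta^*(\tau_k/16,\tau_k)\ge\tau_k/(1024C)$ for $k\le K$, and Theorem 3 gives $C\ge(d-1)K/4096$.

Theorem 3 does not restrict surrogates that use further information about the predictions. Particular relaxations can also admit smaller constants, as in Section 7.2.

## 5 Learning with a Misspecified Model

A sharper regret bound would be of little use if it were offset by slower estimation. The next result shows that it improves the dependence on model error while keeping the rate $m^{-1/2}$ in the sample size, up to a logarithm.

Let $p(X)$ be the conditional label distribution and $a(X)=a^{p(X)}$. Let $\mathcal F$ be a finite class of functions from instances to $\{z\in\mathcal Z:\|z\|_Q\le1\}$. For a confidence parameter $\zeta\in(0,1)$, put
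$$\eta=\min_{f\in\mathcal F}\mathbf E\|f(X)-a(X)\|_Q,\qquad \kappa=\nu\sqrt{\ln(2|\mathcal F|/\zeta)/m}.$$

**Theorem 4.** *Let $\Gamma\ge\mathbf E\,\mathrm{gap}(p(X))$ be given, and suppose $\theta=\max(\Gamma,\kappa)\le1$. Use $K\ge1$ levels, where $\theta/2\le2^{-K}\le\theta$. Let $\hat f\in\mathcal F$ minimize the average of $\psi_Q(Y,\nabla\Phi(f(X)))$ over $m$ i.i.d. examples. With probability at least $1-\zeta$, predicting a minimizer of $\langle\hat f(X),\beta_t\rangle$ has excess $\ell$-risk*
$$O\Big(K\big(\nu\eta+\sqrt{\nu\eta\,\Gamma}+\kappa\big)\Big).$$

Least squares can have excess risk of order $\sqrt\eta$ even with zero gap and unlimited data. Consider binary classification, with $\alpha_y=\pm1$, $\beta_t\in\{0,1\}$ and $Q=[0,1]$. Let $\eta$ be small, and take two instances with probabilities $(1-\eta,\eta)$ and $a=(\sqrt\eta/2,\,1)$. The model $(\sqrt\eta/2,\,0)$ has mean absolute error $\eta$. Least squares prefers $(-\sqrt\eta/4,\,1)$, whose excess risk is $(1-\eta)\sqrt\eta/2$.

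## 6 Calibrated Surrogates for Mean Average Precision

Let $\mathcal Y=\{0,1\}^r$ and $\mathcal T=S_r$, where $\sigma(i)$ is the position of document $i$. Put $\alpha_{y,ij}=y_iy_j/\sum_ly_l$, with $\alpha_0=0$. As shown in [1],
$$\ell_{\rm MAP}(y,\sigma)=1-\sum_{i\ge j}\frac{\alpha_{y,ij}}{\max(\sigma(i),\sigma(j))}.$$
Write $a_{ij}=\mathbf E_p\alpha_{Y,ij}$. The set $\mathcal P_{\rm reinforce}$ of [1] consists of those $p$ for which, for all $i\ne j$,
$$a_{ii}\ge a_{jj}\ \Longrightarrow\ a_{ii}-a_{jj}\ge N_{ij}:=\sum_{l\ne i,j}(a_{jl}-a_{il})_+ .$$

We relax each prefix of the ranking separately, using the first level of the Sherali–Adams hierarchy [19]. Let $Q_k$ be the set of symmetric $r\times r$ matrices $W$ satisfying
$$\sum_iW_{ii}=k,\qquad\sum_iW_{ij}=kW_{jj},\qquad(W_{ii}+W_{jj}-1)_+\le W_{ij}\le W_{ii}\qquad\text{for all }i,j.$$
The matrix $W^k(\sigma)$ with entries $\mathbf 1(\sigma(i)\le k,\ \sigma(j)\le k)$ belongs to $Q_k$. With $\lambda_k=1/(k(k+1))$ for $k<r$ and $\lambda_r=1/r$,
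$$\ell_{\rm MAP}(y,\sigma)=1-\sum_k\lambda_k\sum_{i\ge j}\alpha_{y,ij}W^k_{ij}(\sigma).$$
Thus $Q_{\rm MAP}=Q_1\times\dots\times Q_r$ is a relaxation with $O(r^3)$ inequalities.

**Theorem 5.** *For the relaxation $Q_{\rm MAP}$, every $p\in\mathcal P_{\rm reinforce}$ has $\mathrm{gap}(p)=0$.*

On $Q_k$ we have $0\le\sum_{i\ge j}\alpha_{y,ij}W_{ij}\le(k+1)/2$, and $Q_r$ is a single point. So the loss has range at most $H_r=\sum_{k\le r}1/k$ on $Q_{\rm MAP}$. The label vectors $(-\lambda_k\alpha_y)_k$ span at most $r(r+1)/2$ dimensions. Applying Theorem 2 to $\ell_{\rm MAP}/H_r$ gives the following.

**Corollary 6.** *For every $K$, the MAP loss has a normalized convex calibrated surrogate $\psi$ of dimension $r(r+1)/2$, computable in time polynomial in $r$, $K$ and the number of digits. For $p\in\mathcal P_{\rm reinforce}$ it satisfies*
$$\mathrm{reg}^{\ell}_p(\mathrm{pred}(u))\le A+\sqrt{H_r2^{-K}A},\qquad A=O(Kr^3H_r)\,\mathrm{reg}^\psi_p(u).$$

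The dimension equals that of the least-squares surrogate in [1]. The mapping $\mathrm{pred}$ still solves the exact MAP prediction problem.

## 7 Calibrated Surrogates for Pairwise Disagreement

Here labels are directed acyclic graphs with weights $y_{ij}\in[0,1]$. With $N=\binom r2$, we use the normalized loss
$$\ell_{\rm PD}(y,\sigma)=\frac1N\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)).$$
Let $g_{ij}=\mathbf E_p[Y_{ij}-Y_{ji}]$. Let $G_p$ have an edge $i\to j$ of weight $g_{ij}$ whenever $g_{ij}>0$. Write $\mathrm{fas}(p)$ for the minimum weight of a feedback arc set of $G_p$, divided by $N$. The set $\mathcal P_{\rm DAG}$ of [1] is exactly $\{p:\mathrm{fas}(p)=0\}$.

### 7.1 Two Linear Relaxations

Take $\alpha_y=y/N$ and $\beta_{\sigma,ij}=\mathbf 1(\sigma(i)>\sigma(j))$, and define
$$Q_{\rm box}=\{q\ge0:q_{ij}+q_{ji}=1\},\qquad Q_\triangle=\{q\in Q_{\rm box}:q_{il}\le q_{ij}+q_{jl}\}.$$
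On both sets, $\langle a^p,q\rangle$ equals $\frac1N\sum_{i\ne j}(g_{ij})_+q_{ij}$ plus a constant.

**The box.** For $Q_{\rm box}$ we have $\nu=2N$ and $\mathrm{gap}(p)=\mathrm{fas}(p)$. Any $\rho$-approximation algorithm for the minimum feedback arc set can be used in Theorem 2(c), and $\rho=O(\log r\log\log r)$ is achievable in polynomial time [20].

Algorithm 1 of [1], which deletes the lightest edges until no cycle remains, has $\rho\le N$. Indeed, if the last deleted edge has weight $b$, then some cycle has all weights at least $b$, while the deleted edges weigh at most $Nb$ in total. Either algorithm therefore gives polynomial-time prediction with a nearly linear regret bound on $\mathcal P_{\rm DAG}$.

**The triangle relaxation.** For $Q_\triangle$ we have $\nu=O(r^3)$. The triangle inequalities imply that the $q_{ij}$ sum to at least one around every directed cycle. In a planar digraph with nonnegative weights, the linear program with these cycle constraints has the same value as the minimum feedback arc set, by the Lucchesi–Younger theorem and planar duality [21].

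Hence the gap is zero whenever every strongly connected component of $G_p$ is planar. With exact prediction, the nearly linear bound extends to all such distributions, however heavy their cycles.

**Why several levels are needed.** Adding the relaxed Bayes risk to a quadratic potential, in analogy with [8], does not suffice. For $Q_{\rm box}$ this gives, up to scaling and linear terms, the potential $-\sum_{i<j}(|g_{ij}|+g_{ij}^2)$. Let $r=3$, and let the estimate be a directed triangle with weights $b$. Erasing any one edge gives an acyclic graph at divergence $b^2$. Every ranking has regret at least $b/3$ on one of these three graphs. So this surrogate has no better than a square-root bound on $\mathcal P_{\rm DAG}$, whatever mapping is used.

### 7.2 A Closed-Form Surrogate with Constants Independent of $r$

Because $Q_{\rm box}$ is a product of intervals, the factor $\nu$ can be removed. In place of $\Phi$ we use the hyperbolic entropy of [22] on each pair. Let $\tau=2^{-K}$ and
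$$\psi_{\cosh}(y,u)=\frac1{2KN}\sum_{i<j}\big(\tau\cosh u_{ij}-(y_{ij}-y_{ji})u_{ij}\big)+c'_y,$$
where $c'_y$ makes the minimum over $u$ zero. Form a weighted graph from the estimates $z_{ij}=\tau\sinh u_{ij}$ in the same way that $G_p$ is formed from the $g_{ij}$.

**Theorem 7.** *The surrogate $\psi_{\cosh}$ is convex and normalized. Let $A=4K\,\mathrm{reg}^{\psi_{\cosh}}_p(u)$. If $\sigma$ minimizes the weight of backward edges in the estimated graph, then*
$$\mathrm{reg}^\ell_p(\sigma)\le6A+4\sqrt{A\,(2\,\mathrm{fas}(p)+2^{-K})}.$$
*If $\sigma$ minimizes that weight within a factor $\rho\ge1$, then*
$$\mathrm{reg}^\ell_p(\sigma)\le3\rho\,\mathrm{fas}(p)+4\rho\big(2A+\sqrt{2^{-K}A}\big).$$

## 8 Conclusion

A convex relaxation can be used in training without giving up calibration, and its integrality gap at the true distribution controls the square-root term in the regret bound. For surrogates built from the relaxation alone, our construction is optimal up to constants in the worst case. In subset ranking, the known noise conditions for MAP and PD imply that small linear relaxations are tight. It remains open to determine the best constant for a given relaxation, which can be much smaller than $\nu$, as it is for the box.

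## Appendix

### Proof of Theorem 3

Let $S$ be the sum in the statement. For $a\in[0,1]^d$, let $\Psi(a)=\inf_u\mathbf E\psi(Y,u)$, where the $Y_i$ are independent Bernoulli variables with means $a_i$. Then $0\le\Psi\le1$, and $\Psi$ is concave in each coordinate separately. We construct a martingale along which $\Psi$ decreases by at least $(d-1)S/1024$ in expectation.

**The martingale.** Let $h=2^{-K}$ and start at $a=(\frac12,\dots,\frac12,1)$. For each level $b=\frac12,\frac12-h,\dots,h$, visit the coordinates $i=1,\dots,d-1$ in turn. If $a_i=b$, replace it by an independent random element of $\{b-h,1\}$ with mean $b$. Otherwise $a_i=1$, and we leave it unchanged.

There are $(d-1)/(2h)$ visits, and by concavity none increases $\Psi$ in expectation. The first $d-1$ coordinates are independent and have mean $\frac12$, so each equals $1$ with probability at most $\frac12$.

Fix a visit $(b,i)$ and an index $j\notin\{i,d\}$. With probability at least $\frac14$, just before the visit we have $a_i=b$ and $a_j\le b$. Condition on such a state. All its coordinates are at least $b-h$.

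**The decrease at one visit.** Let $f(s)$ be the value of $\Psi$ when $a_i$ is replaced by $s$. Let $M=-f''$, a nonnegative measure on $(0,1)$. Concavity gives
$$f(b-h)\le f(b)-hf'_+(b),\qquad f(1)\le f(b)+(1-b)f'_+(b)-\int_{(b,1)}(1-s)\,dM(s).$$
The coordinate moves to $1$ with probability $h/(1-b+h)\ge h$. The linear terms cancel in expectation, so the expected decrease is at least
$$h\int_{(b,1)}(1-s)\,dM(s)\ge\frac h4\,M\big((b,b+\tfrac14)\big).\tag{5}$$

**A lower bound on the curvature.** For $k\le K$, the intervals $I_k=(b+\tau_k/8,\ b+\tau_k/4)$ are disjoint subsets of $(b,b+\frac14)$. Suppose $(s-\epsilon_k,s+\epsilon_k)\subseteq I_k$.

Let $\beta$ be the $i$th vertex of the simplex. Since $a_j\le s\le a_d$, some point $\beta'$ on the segment between the $j$th and $d$th vertices has $\langle a,\beta'\rangle=s$. Take $B=\{\beta,\beta'\}$.

At both $a_i=s-\epsilon_k$ and $a_i=s+\epsilon_k$, the gap of $\ell_B$ is at most $s-(b-h)\le\tau_k$. Each prediction in $B$ has regret $\epsilon_k$ at one of these two points. So for every $u$, the two surrogate regrets sum to at least $\delta_k:=\delta^*(\epsilon_k,\tau_k)$. Taking the infimum over $u$ gives
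$$\delta_k\le2f(s)-f(s-\epsilon_k)-f(s+\epsilon_k)\le\epsilon_k\,M\big((s-\epsilon_k,s+\epsilon_k)\big).$$
The interval $I_k$ contains $\lfloor\tau_k/(16\epsilon_k)\rfloor\ge\tau_k/(32\epsilon_k)$ disjoint intervals of this kind. Summing over them and over $k$ gives $M((b,b+\frac14))\ge S/32$.

Finally, summing (5) over all visits yields
$$1\ge\frac{d-1}{2h}\cdot\frac14\cdot\frac h4\cdot\frac S{32}=\frac{(d-1)S}{1024}.\qquad\square$$

### Proof of Theorem 4

Write $a=a(X)$, $z=f(X)$ and $\Delta=\nabla\Phi(z)-\nabla\Phi(a)$. The point $z$ attains the maximum in (1) for $u=\nabla\Phi(z)$. Hence
$$G_f:=\psi_Q(Y,\nabla\Phi(z))-\psi_Q(Y,\nabla\Phi(a))=D(a,z)+\langle\alpha_Y-a,\Delta\rangle,$$
and $\mathbf EG_f$ is the excess surrogate risk of $f$. Also
$$0\le D(a,z)\le D(a,z)+D(z,a)=\langle a-z,\Delta\rangle\le\|a-z\|_Q\le2 .$$
Thus $|G_f|\le4$ and $\min_f\mathbf EG_f\le\eta$.

By (B1) and $\|\alpha_y\|_Q\le1$, we have $|\langle\alpha_y,v_k(z)-v_k(a)\rangle|\le\min(1,s_k)$. Jensen's inequality and the first inequality in (3) give
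$$\langle\alpha_y,\Delta\rangle^2\le\sum_kw_k\min(1,s_k)^2\le4D(a,z)/\mu_K .$$
Therefore $\mathbf EG_f^2\le(2+4/\mu_K)\,\mathbf EG_f\le10\nu2^K\,\mathbf EG_f$.

Put $\Lambda=\ln(2|\mathcal F|/\zeta)$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ the empirical mean of every $G_f$ is within $\frac12\mathbf EG_f+O(\nu2^K\Lambda/m)$ of $\mathbf EG_f$. On this event,
$$\mathbf EG_{\hat f}\le3\eta+O(\nu2^K\Lambda/m).$$

The averaged form of (2) now applies with $A=O(K(\nu\eta+2^K\kappa^2))$. The choice of $K$ gives
$$2^K\kappa^2\le2\kappa,\qquad 2^K\kappa^2(\Gamma+2^{-K})\le3\kappa^2,\qquad\Gamma+2^{-K}\le2\Gamma+\kappa .$$
Substituting these and using $\sqrt{\nu\eta\kappa}\le\nu\eta+\kappa$ proves the theorem. $\square$

### Proof of Theorem 5

Relabel the documents so that $a_{11}\ge\dots\ge a_{rr}$. Then $a_{ii}-a_{jj}\ge N_{ij}$ for $i<j$. Let $J(W)=\sum_{i\ge j}a_{ij}W_{ij}$. Fix $k<r$, and let $\chi$ be the indicator vector of $\{1,\dots,k\}$. It suffices to show that $J(W)\le J(\chi\chi^\top)$ for every $W\in Q_k$, since the identity ranking then attains the relaxed optimum.

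**Rewriting the objective.** Put $x_i=W_{ii}-\chi_i$. These numbers sum to zero, are nonpositive for $i\le k$, and are nonnegative for $i>k$. Define
$$V_{ij}=W_{ij}-\chi_iW_{jj}+x_i\chi_j .$$
Then $V_{ij}+V_{ji}=2(W_{ij}-\chi_i\chi_j)$. The equations defining $Q_k$ give $\sum_iV_{ij}=0$.

The inequalities defining $Q_k$ show that $W_{ij}-\chi_iW_{jj}$ lies between $0$ and $x_i$. We can therefore write $V_{ij}=2x_im_{ij}$, where
$$m_{ij}\in[\tfrac12,1]\ \text{ for }j\le k,\qquad m_{ij}\in[0,\tfrac12]\ \text{ for }j>k,\qquad m_{ii}=\tfrac12 .$$
Let $l=k+1$. Set $\theta_j=a_{lj}$ for $j\le k$ and $\theta_j=a_{kj}$ for $j>k$. Since $\sum_ix_im_{ij}=0$ for every $j$,
$$J(W)-J(\chi\chi^\top)=\sum_ix_i\Big[a_{ii}-\frac{\theta_i}2+\sum_{j\ne i}(a_{ij}-\theta_j)m_{ij}\Big].\tag{6}$$

Let $C(s)=\max(s,s/2)$. This function is subadditive, and it satisfies $C(s)\le s_+$ and $s/2-C(s)=-s_+/2$. For $i\le k$, the bracket in (6) is at least
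$$L_i=a_{ii}-\frac{a_{li}}2-\sum_{j\le k,\,j\ne i}C(a_{lj}-a_{ij})-\frac12\sum_{j>k}(a_{kj}-a_{ij})_+ .$$
For $i>k$, it is at most
$$U_i=a_{ii}-\frac{a_{ki}}2+\sum_{j\le k}C(a_{ij}-a_{lj})+\frac12\sum_{j>k,\,j\ne i}(a_{ij}-a_{kj})_+ .$$
We show that $L_i\ge L_k\ge U_l\ge U_{i'}$ whenever $i\le k<i'$. The right side of (6) is then at most $L_k\sum_ix_i=0$, as required.

**First inequality.** For $i<k$, put $s=a_{kl}-a_{il}$. Then
$$\begin{aligned}L_i-L_k={}&a_{ii}-a_{kk}+\frac s2-\big[C(a_{lk}-a_{ik})-C(a_{li}-a_{ki})\big]\\&-\sum_{j<k,\,j\ne i}\big[C(a_{lj}-a_{ij})-C(a_{lj}-a_{kj})\big]-\frac12\sum_{j>k}(a_{kj}-a_{ij})_+ .\end{aligned}$$
The first bracket is at most $C(s)$, and the bracket indexed by $j$ is at most $(a_{kj}-a_{ij})_+$. The term $s/2-C(s)$ and the term $j=l$ of the last sum together contribute $-s_+$. Hence
$$L_i-L_k\ge a_{ii}-a_{kk}-N_{ik}\ge0 .$$

**Second inequality.** Directly from the definitions,
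$$L_k-U_l=a_{kk}-a_{ll}-\sum_{j<k}C(a_{lj}-a_{kj})-\frac12\sum_{j>l}(a_{lj}-a_{kj})_+\ge a_{kk}-a_{ll}-N_{kl}\ge0 .$$

**Third inequality.** For $i>l$, put $s=a_{ik}-a_{lk}$. Then
$$\begin{aligned}U_l-U_i={}&a_{ll}-a_{ii}+\frac s2-C(s)-\sum_{j<k}C(a_{ij}-a_{lj})-\frac12\big[(a_{il}-a_{kl})_+-(a_{li}-a_{ki})_+\big]\\&-\frac12\sum_{j>l,\,j\ne i}\big[(a_{ij}-a_{kj})_+-(a_{lj}-a_{kj})_+\big].\end{aligned}$$
The first bracket is at most $s_+$, and the bracket indexed by $j$ is at most $(a_{ij}-a_{lj})_+$. Hence
$$U_l-U_i\ge a_{ll}-a_{ii}-N_{li}\ge0 .\qquad\square$$

### Proof of Theorem 7

Convexity is clear. The convex conjugate of $u\mapsto\tau(\cosh u-1)$ is $g\mapsto\int_0^g\operatorname{arsinh}(s/\tau)\,ds$. On $[-1,1]$ it is at most $\operatorname{arsinh}(2^K)\le2K$, so $\psi_{\cosh}(y,0)\le1$.

The conjugate has second derivative $(\tau^2+s^2)^{-1/2}$. The surrogate regret is the sum over pairs of its Bregman divergences between $g_{ij}$ and $z_{ij}$, divided by $2KN$. Therefore
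$$\frac1N\sum_{i<j}\frac{(g_{ij}-z_{ij})^2}{\tau+|g_{ij}|+|z_{ij}|}\le A.\tag{7}$$

For a ranking $\pi$, let $E(\pi)$ and $E'(\pi)$ be the weights of its backward edges in the true and estimated graphs, divided by $N$. One pair contributes weights $b=(\pm g)_+$ and $b'=(\pm z)_+$, with the same choice of sign in both. We claim that
$$\frac{(b-b')^2}{\tau+b+b'}\le\frac{(g-z)^2}{\tau+|g|+|z|}.$$
If $g$ and $z$ have the same sign, the left side is zero or equals the right side. Otherwise $|b-b'|=b+b'\le|g|+|z|=|g-z|$, and the claim follows because $s^2/(\tau+s)$ is increasing.

By (7) and the Cauchy–Schwarz inequality, $(E-E')^2\le A(\tau+E+E')$ for every ranking. Since $E'\le E+|E-E'|$, this gives
$$|E-E'|\le A+\sqrt{A(\tau+2E)}.\tag{8}$$

Let $\gamma=\mathrm{fas}(p)=E(\sigma^*)$, and let $R=E(\sigma)-\gamma$ be the regret of $\sigma$. If $E'(\sigma)\le E'(\sigma^*)$, then applying (8) to both rankings gives
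$$R\le2A+2\sqrt{A(\tau+2\gamma)}+\sqrt{2AR}\le3A+2\sqrt{A(\tau+2\gamma)}+R/2 .$$
This proves the first bound.

For the second, (8) gives $|E-E'|\le E/2+T$, where $T=2A+\sqrt{A\tau}$. If $E'(\sigma)\le\rho E'(\sigma^*)$, then
$$R\le E(\sigma)\le2E'(\sigma)+2T\le2\rho\big(\tfrac32\gamma+T\big)+2T\le3\rho\gamma+4\rho T.\qquad\square$$
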